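# Self-Supervised Disentanglement via Equivariance without Prescribed Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The CRED model of Liu & Zhou provably disentangles augmentation-induced variations when equivariance is perfect and the designer has fixed orthogonal rotation planes and assigned them to the augmentation families. We show that, for continuously distributed data, the planes and their assignment can be deduced instead of assumed. Each of $n$ families receives an arbitrary measurable head with values in $\mathrm O(d)$, and the predicted feature changes of two families are added when both are applied. CRED's block-diagonal heads are a special case. At zero loss, the features necessarily split into mutually orthogonal planes, each rotating at constant speed with one latent component. At loss $\mathcal L$ and relative augmentation strength $h$, the mean squared distance to a disentangled representation is at most $260\,n^{3/2}h^{-2}\sqrt{\mathcal L}$. This bound is independent of the feature dimension, needs no regularity of the encoder, and is optimal in $n$, $h$ and $\mathcal L$ up to an absolute constant. The proof combines a trace-norm orthogonality estimate with a dimension-free stability theorem for rotational motion on an interval.

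## 1 Introduction

A representation is disentangled when different factors of variation act on different parts of the feature space (Higgins et al., 2018). Augmentations offer a way to learn such representations without labels, because they move a sample along a factor by a recorded amount.

Liu & Zhou develop this idea in CRED. Within each cluster, they reserve a plane for each augmentation family and train a head to predict a rotation angle in that plane. Their main results, Propositions 2 and 3 of their paper, show that perfect equivariance and suitable coverage make the angle in each plane a monotonic readout of its latent component.

Much of the geometry in this conclusion is supplied by the designer. The action is a planar rotation by construction, the planes are orthogonal by construction, and no family may rotate another family's plane. Liu & Zhou name this manual configuration, the restriction to products of $\mathrm{SO}(2)$, and perfect equivariance among the limitations of their work.

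We strengthen their theorem in three respects. First, the heads may be arbitrary orthogonal matrices. They need not commute, satisfy a group law, or vary continuously. The existence of rotation planes becomes a conclusion.

Second, all families share the whole feature space. We retain one basis-free identity of CRED's heads: the changes predicted for two different families add. This identity forces the families into orthogonal subspaces.

Third, the loss may be positive. We determine the worst-case error of a representation that must find its own subspaces. It is proportional to the square root of the loss.

The contributions are the following:

- We prove that zero loss produces the planes, their orthogonality and their exclusive assignment on every connected open latent domain (Proposition 1).
- We prove weak and strong disentanglement at positive loss, with bounds independent of the feature dimension (Propositions 2 and 3).
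- We show that the weak disentanglement bound is optimal in all three of its parameters (Proposition 4).

## 2 Related Work

CARE (Gupta et al., 2024) learns orthogonal actions without separating factors. Learned actions have been decomposed into blocks by Cohen & Welling (2014), Quessard et al. (2020) and Koyama et al. (2024). Schmidt et al. (2025) identify a group representation up to a linear change of basis at an exact optimum. Our additive rule is closest to the Hessian penalty (Peebles et al., 2020) and its use by Zhu et al. (2021), who parameterize an action by generators $A_i$ and penalize the products $A_iA_j$. Here the existence of generators is proved, and the relation $A_iA_j=0$ receives a sharp quantitative counterpart.

Recent approximate identifiability results recover Gaussian latents up to an orthogonal matrix (Klindt et al., 2026; Zhang et al., 2026), with extensions to other geometries (Nicollier et al., 2026). These results match the embedding dimension to the latent dimension, constrain the embedding distribution, and leave the factors mixed. Zheng et al. (2026) separate the factors under an additional structural condition on a Jacobian. We use augmentation parameters instead, and allow any feature dimension and any measurable encoder.

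Lemma 3 is a quantitative relative of Krein's (1940) extension theorem for positive definite functions on an interval. Its embedding follows the dilation idea of Gowers & Hatami (2017), whose argument averages over an entire group. Only a short window is available here, and we correct the resulting error with a skew term resembling Kato's (1950) adiabatic generator. Krein's theorem fails on squares (Rudin, 1963), and we dilate one family at a time. Lemma 5 is related to the orthogonalization of measurements by de la Salle (2022).

## 3 Preliminaries

**Latent Model.** As in CRED, observations are $x=\varphi(z)$ for an invertible map $\varphi$, and we work within one cluster. There are $n\ge2$ mutually orthogonal augmentation families. In linearizing coordinates, family $i$ sends $z\in\mathbb R^n$ to $z+t_ie_i$. The encoder, composed with $\varphi$, is a measurable map $F$ into $\mathbb R^d$ with $\|F\|\le1$. This includes features on the unit sphere.

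**Sampling.** Unless stated otherwise, $z$ is uniform on $Q=[0,1]^n$, the $t_i$ are uniform on $[0,h]$ with $0<h\le1$, and all are independent. Augmented samples may leave $Q$.

Uniformity is a normalization. If $z$ has a density between $\beta_->0$ and $\beta_+$ on $Q$, comparing integrals multiplies the bounds of Proposition 2 by $\beta_+/\sqrt{\beta_-}$. Dependent factors are therefore allowed. Likewise, the window $[-h,h]$ costs at most a factor of 2.

**Definition 1 (Separated and Rotational Maps).** A map
$$G(z)=b+\sum_{i=1}^n g_i(z_i)$$
is *separated* if the $g_i$ take values in mutually orthogonal subspaces $V_i$. It is *rotational* if, in addition, each $g_i$ is a finite sum
$$g_i(x)=\sum_k r_{ik}\big(\cos(c_{ik}x)\,p_{ik}+\sin(c_{ik}x)\,p'_{ik}\big),\qquad r_{ik},c_{ik}>0,$$
where all the vectors $p_{ik},p'_{ik}$ together are orthonormal.

Separation expresses the subspace exclusivity of Liu & Zhou. The rotational form adds their monotonic correspondence: a displacement $t$ turns plane $(i,k)$ through the angle $c_{ik}t$.

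## 4 Equivariance without Prescribed Subspaces

### 4.1 Orthogonal Heads

Family $i$ has a measurable head $M_i:[0,h]\to\mathrm O(d)$, which predicts the feature change $(M_i(t_i)-I)F(z)$. For two different families we add the changes, which gives the matrix
$$M_i(t_i)+M_j(t_j)-I.\tag{1}$$

For rotations in orthogonal planes, (1) equals $M_i(t_i)M_j(t_j)$. The model thus contains CRED with any number of exclusively assigned planes and any cluster alignment.

For general heads, the product alone would not suffice. The entangled map $F(z)=(\cos(z_1+z_2),\sin(z_1+z_2))$ is perfectly equivariant under the product rule.

### 4.2 Training Objective

The residuals for single and paired augmentations are
$$r_i=F(z+t_ie_i)-M_i(t_i)F(z),$$
$$r_{ij}=F(z+t_ie_i+t_je_j)-\big(M_i(t_i)+M_j(t_j)-I\big)F(z).$$
With $\mathcal L_i=\mathbb E\|r_i\|^2$ and $\mathcal L_{ij}=\mathbb E\|r_{ij}\|^2$, define
$$\mathcal L=\frac1n\sum_i\mathcal L_i+\binom n2^{-1}\sum_{i<j}\mathcal L_{ij},\qquad \eta=\frac{n^{3/2}\sqrt{\mathcal L}}{h^2}.\tag{2}$$

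## 5 Theoretical Results

The proofs of Propositions 1–4 are in Appendix A.

### 5.1 Exact Equivariance

The *rotation angles* of an orthogonal matrix are the absolute values of the principal arguments of its eigenvalues.

**Proposition 1 (Emergence of Rotation Planes).** *Let $z$ have a positive density on a connected open set $\Omega\subseteq\mathbb R^n$, and suppose $\mathcal L=0$.*

*(a) There are a vector $v$ and skew-symmetric $d\times d$ matrices $A_i$ such that*
$$F(z)=\exp\Big(\sum_i z_iA_i\Big)v\quad\text{a.e. on }\Omega,\qquad A_iA_j=0\quad(i\ne j).$$
*In particular, $F$ is rotational in $\mathbb R^d$, with $b$ orthogonal to every plane.*

*(b) If $\Omega$ contains a closed segment of length $h$ in direction $e_i$, then $M_i(t)=e^{tA_i}$ on the span of the features, for almost every $t\in[0,h]$.*

*(c) In the setting of (b), suppose that $\mathbb E\|(M_i(t_i)-I)F(z)\|^2>0$, that all rotation angles of $M_i$ are at most $\theta<\pi$, and that $z_i$ ranges over an interval of length less than $2\pi h/\theta$. Then family $i$ has at least one plane, and each of its planes gives a single-valued, strictly monotonic angular readout of $z_i$.*

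The orthogonality has a short explanation. By additivity, $M_i$ fixes every feature change caused by another family. An orthogonal matrix moves vectors only in directions perpendicular to its fixed space. The changes caused by family $i$ are therefore perpendicular to all the others.

Restricting to CRED's heads recovers the weak and strong disentanglement conclusions of Liu & Zhou for such data.

### 5.2 Disentanglement under Orthogonal Augmentations

We return to $Q$ and allow any loss. Write $m=\mathbb EF(z)$ and $f_i(z_i)=\mathbb E[F(z)\mid z_i]-m$.

**Proposition 2 (Weak Disentanglement).** *The following hold for every $d$, every encoder and all heads.*

*(a) There are projections $P_1,\dots,P_n$ onto mutually orthogonal subspaces of $\mathbb R^d$ such that*
$$\mathbb E\Big\|F(z)-m-\sum_iP_if_i(z_i)\Big\|^2\le260\,\eta.$$

*(b) Regard $\mathbb R^d$ as a subspace of $\mathbb R^D$ for $D\ge d$. Then*
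$$\inf_{D\ge d}\ \inf_{G:Q\to\mathbb R^D\text{ rotational}}\mathbb E\|F(z)-G(z)\|^2\le820\,\eta.$$

No lower bound on the feature covariance is assumed. This matters for wide encoders, in which many directions carry very little variance.

**Rotation Angle Constraints.** To read a component from its subspace, we must exclude collapse and wrap-around. As in CRED, an angle bound prevents wrap-around. Collapse is measured by the observable speed
$$\nu_i=h^{-1}\big(\mathbb E\|(M_i(t_i)-I)F(z)\|^2\big)^{1/2}.$$
A lower bound on $\nu_i$ plays the role of CRED's radius and angle penalties.

**Proposition 3 (Strong Disentanglement).** *Suppose that $h\le1/4$, that all rotation angles of $M_i$ are at most $h$, and that $\nu_i>0$. With $P_i$ from Proposition 2, there is a measurable readout $\zeta_i$ such that*
$$\mathbb E\,|\zeta_i(P_iF(z))-z_i|^2\le C\eta/\nu_i^2,$$
*where $C$ is an absolute constant.*

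The order of the bound in Proposition 2 cannot be improved.

**Proposition 4 (Optimality).** *For every $n\ge2$ and $h\in(0,1]$, there are smooth unit-norm encoders and smooth heads, with arbitrarily small $\mathcal L>0$, such that*
$$\mathbb E\|F(z)-G(z)\|^2\ge\eta/20$$
*for every separated $G$ in every dimension $D\ge d$.*

*The same holds, with a smaller absolute constant, for examples whose rotation angles are at most $h$ and whose speeds $\nu_i$ stay bounded away from zero as $\mathcal L\to0$.*

In the example, two families share a direction with a small amplitude $\alpha$. The squared error is of order $\alpha^2$. The loss detects the sharing only through the curvature of the sphere, and is of order $\alpha^4$.

### 5.3 Disentanglement under Complex Augmentations

The subspaces also separate augmentations that were absent from training, including those with sample-dependent displacements.

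**Corollary 1 (Composite Augmentations).** *Let an augmentation send $z$ to $\tilde z\in Q$, where $\tilde z$ has density at most $\beta$. Suppose it changes only the components in $S\subseteq\{1,\dots,n\}$. Then*
$$\mathbb E\Big\|\Big(I-\sum_{i\in S}P_i\Big)\big(F(\tilde z)-F(z)\big)\Big\|^2\le260(1+\sqrt\beta)^2\eta.$$

*Proof.* Let $G=m+\sum_iP_if_i$. The displayed projection annihilates $G(\tilde z)-G(z)$. Apply Proposition 2(a) at both endpoints and use the triangle inequality. □

## 6 Limitations and Future Directions

Our results concern population losses and data with a density. They do not replace the results of Liu & Zhou for discrete training sets, and they do not treat the anchored augmentations of that paper. We give no optimization guarantee and no experiments.

At positive loss, separation holds in the original feature space. The rotational approximation, however, may use extra dimensions and circles not centered at the origin. We do not know whether these two freedoms can be removed at the same rate. Proposition 3 also uses a tighter angle bound than Proposition 1, and we do not claim that its rate is optimal.

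## 7 Conclusion

Orthogonal heads and additive composition suffice to produce the geometry that CRED prescribes by hand. At zero loss, the rotation planes and their assignment emerge exactly. At small positive loss, the worst-case squared disentanglement error has order $n^{3/2}h^{-2}\sqrt{\mathcal L}$, uniformly over the feature dimension.

## References

T. Cohen and M. Welling. Learning the irreducible representations of commutative Lie groups. *ICML*, 2014.

M. de la Salle. Orthogonalization of positive operator valued measures. *Comptes Rendus Mathématique*, 360, 2022.

W. T. Gowers and O. Hatami. Inverse and stability theorems for approximate representations of finite groups. *Sbornik: Mathematics*, 208, 2017.

S. Gupta, J. Robinson, D. Lim, S. Villar, and S. Jegelka. Structuring representation geometry with rotationally equivariant contrastive learning. *ICLR*, 2024.

I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.

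T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5, 1950.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

M. Koyama, K. Fukumizu, K. Hayashi, and T. Miyato. Neural Fourier transform: A general approach to equivariant representation learning. *ICLR*, 2024.

M. G. Krein. Sur le problème du prolongement des fonctions hermitiennes positives et continues. *Doklady Akademii Nauk SSSR*, 26, 1940.

J. Liu and Z. Zhou. Self-supervised disentanglement via cluster-dependent subspace rotational equivariance. Manuscript.

L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, and G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.

W. Peebles, J. Peebles, J.-Y. Zhu, A. Efros, and A. Torralba. The Hessian penalty: A weak prior for unsupervised disentanglement. *ECCV*, 2020.

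R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

R. Quessard, T. Barrett, and W. Clements. Learning disentangled representations and group structure of dynamical environments. *NeurIPS*, 2020.

W. Rudin. The extension problem for positive-definite functions. *Illinois Journal of Mathematics*, 7, 1963.

T. Schmidt, S. Schneider, and M. Bethge. Equivariance by contrast: Identifiable equivariant embeddings from unlabeled finite group actions. *NeurIPS*, 2025.

X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

Y. Zheng, D. Klindt, R. Balestriero, and B. Schölkopf. DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026.

X. Zhu, C. Xu, and D. Tao. Commutative Lie group VAE for disentanglement learning. *ICML*, 2021.

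## A Theoretical Analysis and Proofs

Appendix A.1 contains three lemmas used throughout. Appendices A.2–A.5 prove Propositions 1–4 in order.

### A.1 Preliminaries

We write $\|\cdot\|_2$ for the $L^2$ norm over all random variables present, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm tr}$ for the trace norm. Set $K=8/h^2$.

Let $\mathbb E_i$ average over $z_i$, let $D_i=I-\mathbb E_i$, and let $\Delta_iF(z)=F(z+t_ie_i)-F(z)$. The Hoeffding decomposition is the orthogonal sum
$$F=\sum_{S\subseteq\{1,\dots,n\}}F_S,\qquad F_S=\prod_{i\in S}D_i\prod_{j\notin S}\mathbb E_j\,F.$$
Here $F_\emptyset=m$ and $F_{\{i\}}=f_i$. Define
$$q_i=\sum_{S\ni i,\ |S|\ge2}F_S.$$
Finally, let $u_i(x)$, for $x\in[0,1+h]$, be the average of $F$ over the other coordinates at $z_i=x$. On $[0,1]$ we have $u_i=m+f_i$, and Jensen's inequality gives
$$\|u_i(x+t)-M_i(t)u_i(x)\|_2^2\le\mathcal L_i.\tag{3}$$

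**Lemma 1 (Chaining).** *Let $M$ be a head and $N=\lceil1/h\rceil$. For $s\in(0,1]$, put $U_s=M(s/N)^N$ and $U_{-s}=U_s^\top$. For bounded measurable $u:[0,1+h]\to\mathbb R^d$ and independent uniform $x,x'\in[0,1]$,*
$$\|u(x')-U_{x'-x}u(x)\|_2^2\le2K\,\|u(x+t)-M(t)u(x)\|_2^2.$$
*In particular, $M\equiv I$ gives $\|u-\mathbb Eu\|_2^2\le K\|u(x+t)-u(x)\|_2^2$.*

*Proof.* Put $\Psi(t)=\int_0^1\|u(x+t)-M(t)u(x)\|^2dx$. Telescoping over $N$ steps and using orthogonality,
$$\int_0^{1-s}\|u(x+s)-U_su(x)\|^2dx\le N^2\Psi(s/N).$$
Integration over $s$ gives at most $N^3\int_0^h\Psi$. Now use $N^3h\le K$. The region $x'<x$ contributes the same amount. □

**Lemma 2 (Approximate Additivity).** *We have*
$$\sum_i\sum_{j\ne i}\|\Delta_i\Delta_jF\|_2^2\le6n^2\mathcal L,\qquad \sum_i\|q_i\|_2\le8\sqrt6\,\eta.$$

*Proof.* The definitions give $\Delta_i\Delta_jF=r_{ij}-r_i-r_j$. Hence $\|\Delta_i\Delta_jF\|_2^2\le3(\mathcal L_{ij}+\mathcal L_i+\mathcal L_j)$, and summing proves the first bound.

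Operators acting on different coordinates commute. Two applications of Lemma 1 therefore give $\|D_iD_jF\|_2^2\le K^2\|\Delta_i\Delta_jF\|_2^2$. Also $\|q_i\|_2^2\le\sum_{j\ne i}\|D_iD_jF\|_2^2$. Thus $\sum_i\|q_i\|_2^2\le6K^2n^2\mathcal L$, and Cauchy–Schwarz proves the second bound. □

**Lemma 3 (Stability of Rotational Motion).** *Let $u:[0,1+h]\to\mathbb R^d$ be bounded and measurable, let $M$ be a head, and put $\varepsilon=\|u(x+t)-M(t)u(x)\|_2^2$. There are a real Hilbert space $\mathcal H$, a linear isometry $J:\mathbb R^d\to\mathcal H$, a strongly continuous orthogonal group $(V(x))_{x\in\mathbb R}$ on $\mathcal H$, and $v\in\mathcal H$ such that*
$$\int_0^1\|Ju(x)-V(x)v\|^2dx\le18\,\varepsilon/h^2.$$

*Proof. (i) Construction.* Let $\mathcal H=L^2(\mathbb R;\mathbb R^d)$. Let $\psi(t)=\sqrt{2/h}\sin(\pi t/h)$ on $[0,h]$, and extend $\psi$ and $u$ by zero. Define
$$(Jy)(t)=\psi(t)M(t)y,\qquad(\tilde Jy)(t)=\psi'(t)M(t)y.$$
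We have $\int\psi^2=1$, $\int\psi\psi'=0$ and $\int\psi'^2=\pi^2/h^2$. So $J$ and $(h/\pi)\tilde J$ are isometries with orthogonal ranges. The operator
$$B=J\tilde J^*-\tilde JJ^*$$
is therefore skew-adjoint, has norm $\pi/h$, and satisfies $BJ=-\tilde J$.

The shifts $(S_x\phi)(t)=\phi(t+x)$ have the skew-adjoint generator $\partial_t$, whose domain is the Sobolev space $H^1$. Since $B$ is bounded, $\partial_t+B$ is skew-adjoint on the same domain. Let $V$ be the orthogonal group it generates by Stone's theorem.

*(ii) An approximate orbit.* For $x\in[0,1]$, define
$$Y(x)(t)=\psi(t)u(x+t),\qquad\tilde Y(x)(t)=\psi'(t)u(x+t).$$
The bounds $\psi^2\le2/h$ and $\psi'^2\le2\pi^2/h^3$ give
$$\|Y-Ju\|_2\le\sqrt{2\varepsilon},\qquad\|\tilde Y-\tilde Ju\|_2\le\frac\pi h\sqrt{2\varepsilon}.$$
Put $R=-\tilde Y-BY$. Since $BJ=-\tilde J$,
$$R=-(\tilde Y-\tilde Ju)-B(Y-Ju),\qquad\text{so}\qquad\|R\|_2\le\frac{2\pi}h\sqrt{2\varepsilon}.$$

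*(iii) Integration.* The curve $S_{-x}Y(x)=\psi(\cdot-x)u(\cdot)$ is $C^1$ in $\mathcal H$, because $\psi\in H^1$ and $u$ is bounded. Its derivative is $-S_{-x}\tilde Y(x)$. For $\phi\in H^1$, the curve $S_{-x}V(x)\phi$ has derivative $S_{-x}BV(x)\phi$. Differentiating the inner product of the two curves yields
$$\frac d{dx}\langle Y(x),V(x)\phi\rangle=\langle R(x),V(x)\phi\rangle.$$
By density of $H^1$, the curve $W(x)=V(-x)Y(x)$ is absolutely continuous with $W'(x)=V(-x)R(x)$.

Let $v=\int_0^1W$. The Poincaré inequality on $[0,1]$ gives $\|W-v\|_2\le\|R\|_2/\pi$. Hence
$$\|Ju-V(\cdot)v\|_2\le(1+2/h)\sqrt{2\varepsilon}\le3\sqrt{2\varepsilon}/h.\qquad\square$$

**Remark 1 (Intuition).** The vector $Y(x)$ lists the features of all augmented views of $x$. Moving $x$ shifts this list, apart from an error caused by the window $\psi$. That error is not small. Equivariance makes it nearly a skew linear function of $Y(x)$, so it can be absorbed into the generator.

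### A.2 Proof of Proposition 1

*(i) Continuity.* Every point of $\Omega$ is interior to a closed cube in $\Omega$ of side $\ell\le h$. Restrict $z$ to this cube and the $t_i$ to $[0,\ell]$, and rescale. The loss remains zero. Lemma 2 gives $F=m+\sum_if_i$ almost everywhere on the cube. By (3) and Lemma 3, each $f_i$ has a continuous version.

We may thus take $F$ continuous on $\Omega$ and locally a sum of functions of single coordinates. By Fubini's theorem and continuity, there is a set $\mathcal T\subseteq[0,h]$ of full measure such that
$$F(z+te_i)=M_i(t)F(z)\quad\text{whenever }t\in\mathcal T\text{ and }z,z+te_i\in\Omega.\tag{4}$$

*(ii) The local span is constant.* The spans of $F$ over shrinking balls around $z$ stabilize at a subspace $H(z)$. For $z'$ near $z$, we have $H(z')\subseteq H(z)$. By (4), $M_i(t)H(z)=H(z+te_i)$.

Every small real number is a difference of two small elements of $\mathcal T$. Hence $\dim H(z)$ is locally constant, and so is $H(z)$. By connectedness, $H(z)$ is a single subspace $H$. Thus $F$ spans $H$ on every nonempty open subset of $\Omega$.

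*(iii) Generators.* Choose points $z^k\in\Omega$ whose features form a basis of $H$. For small $t\ge0$, define $N_i(t):H\to H$ by $N_i(t)F(z^k)=F(z^k+te_i)$. This map is continuous in $t$ and equals $M_i(t)|_H$ for $t\in\mathcal T$. By continuity, it is orthogonal and satisfies (4) for every small $t$.

It follows that $N_i(t+s)=N_i(t)N_i(s)$ for small $s,t\ge0$. Hence $N_i(t)=e^{tA_i}$ for a skew-symmetric $A_i$ on $H$, which we extend by zero to $H^\perp$. Therefore $\partial_iF=A_iF$ throughout $\Omega$, and $F$ is smooth.

*(iv) Orthogonal planes.* For $i\ne j$, local additivity gives $0=\partial_j\partial_iF=A_iA_jF$, so $A_iA_j=0$. The generators commute, and $\exp(-\sum_iz_iA_i)F(z)$ has zero gradient. It equals a constant $v$.

Since $A_i^\top A_j=0$, the ranges of the $A_i$ are mutually orthogonal. Write $v=b+\sum_{i,c}v_{i,c}$, where $b$ lies in every kernel and $v_{i,c}$ lies in the eigenspace of $-A_i^2$ with eigenvalue $c^2>0$. Then
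$$F(z)=b+\sum_{i,c}\big(\cos(cz_i)\,v_{i,c}+\sin(cz_i)\,c^{-1}A_iv_{i,c}\big).$$
The two vectors in each summand are orthogonal and have equal length, and different summands are orthogonal. This proves (a).

*(v) Heads and readout.* Under the assumption of (b), the open set $\Omega\cap(\Omega-te_i)$ is nonempty for every $t\in[0,h]$. The features span $H$ on it, so (4) and (a) prove (b).

Under the assumptions of (c), the head is not the identity on $H$. Thus $A_i\ne0$, and family $i$ has a plane. If a plane has frequency $c$, then $e^{\mathrm ict}$ is an eigenvalue of $M_i(t)$ for almost every $t\in[0,h]$. Since $\theta<\pi$, this forces $ch\le\theta$. The angle $cz_i$ therefore covers less than a full turn. Measured from the midpoint of its arc, it is a strictly increasing affine function of $z_i$. □

### A.3 Proof of Proposition 2

Let $L_0^2$ denote the mean-zero functions in $L^2[0,1]$. Define
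$$T_i:L_0^2\to\mathbb R^d,\qquad T_i\phi=\mathbb E[\phi(z_i)f_i(z_i)].$$
Let $T=[T_1\ \cdots\ T_n]$ and $\Gamma=T^*T$, and let $\Gamma_0$ be the block-diagonal part of $\Gamma$.

**Lemma 4 (Orthogonality in Trace Norm).**
$$\|\Gamma-\Gamma_0\|_{\rm tr}\le\sum_i\Big((1+\sqrt2)\sqrt{2K\mathcal L_i}+2\sqrt2\,\|q_i\|_2\Big).$$

*Proof.* Fix $i$. Write $x=z_i$, and let $w$ collect the other coordinates. Then
$$F(x,w)=u_i(x)+g(w)+q_i(x,w),\qquad g=\mathbb E_iF-m.$$
Both $g$ and $q_i$ have mean zero in $w$. Take $U=U_{x'-x}$ from Lemma 1 for the head $M_i$, and put
$$e=F(x',w)-UF(x,w),\qquad\bar e=\mathbb E_we.$$
Applying Lemma 1 for each $w$ gives $\|e\|_2\le\sqrt{2K\mathcal L_i}$. Separating the mean in $w$ from the remainder,
$$f_i(x')-f_i(x)=(U-I)u_i(x)+\bar e,\tag{5}$$
$$(I-U)g(w)=e-\bar e-q_i(x',w)+Uq_i(x,w).\tag{6}$$
By (6), $\|(U-I)g\|_2\le\|e\|_2+2\|q_i\|_2$.

Average (5) over $x'$ and take the inner product with $g(w)$:
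$$-\langle f_i(x),g(w)\rangle=\int_{-1}^1\big\langle\mathbf 1_{x+s\in[0,1]}u_i(x),\,(U_s^\top-I)g(w)\big\rangle\,ds+\langle\mathbb E_{x'}\bar e,\,g(w)\rangle.$$

An integral operator with kernel $\langle a(x),a'(w)\rangle$ is a product of two Hilbert–Schmidt operators. Its trace norm is at most $\|a\|_2\|a'\|_2$. We have $\|u_i(x)\|\le1$, $\|g\|_2\le1$, and $\|(U_s^\top-I)y\|=\|(U_s-I)y\|$ for every $y$. The operator with kernel $\langle f_i(x),g(w)\rangle$ therefore has trace norm at most
$$\int_{-1}^1\sqrt{1-|s|}\,\|(U_s-I)g\|_{L^2(w)}\,ds+\|e\|_2\le\sqrt2\,\|(U-I)g\|_2+\|e\|_2.$$
The last step uses Cauchy–Schwarz and the density $1-|s|$ of $x'-x$.

The map $(\phi_j)_{j\ne i}\mapsto\sum_{j\ne i}\phi_j(z_j)$ is an isometry into $L^2(w)$, and
$$\mathbb E\Big[g(w)\sum_{j\ne i}\phi_j(z_j)\Big]=\sum_{j\ne i}T_j\phi_j.$$
So the $i$th block row of $\Gamma-\Gamma_0$ is a restriction of the operator just estimated. Summing over the rows proves the lemma. □

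**Lemma 5 (Orthogonalization within $\mathbb R^d$).** *There are projections $P_i$ onto mutually orthogonal subspaces of $\mathbb R^d$ such that*
$$\sum_i\|(I-P_i)f_i\|_2^2\le4\|\Gamma-\Gamma_0\|_{\rm tr}.$$

*Proof.* Put $\delta=\|\Gamma-\Gamma_0\|_{\rm tr}$. For positive trace-class operators $X,Y$, Powers & Størmer (1970) prove
$$\|X^{1/2}-Y^{1/2}\|_{\rm HS}^2\le\|X-Y\|_{\rm tr}.$$
Thus $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_{\rm HS}\le\sqrt\delta$.

Choose eigenvectors of $\Gamma_0^{1/2}$ within its blocks, and let $R$ retain only the $d$ largest eigenvalues. Then $R$ is block diagonal and is a best Hilbert–Schmidt approximation of $\Gamma_0^{1/2}$ of rank at most $d$. Since $\Gamma^{1/2}$ also has rank at most $d$, we obtain $\|\Gamma^{1/2}-R\|_{\rm HS}\le2\sqrt\delta$.

Choose an operator $S$ into $\mathbb R^d$ with $S^*S=R^2$. By polar decomposition,
$$\max_{O\in\mathrm O(d)}\operatorname{tr}(T^*OS)=\|ST^*\|_{\rm tr}=\|R\Gamma^{1/2}\|_{\rm tr}\ge\operatorname{tr}(R\Gamma^{1/2}).$$
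Replacing $S$ by a maximizing $OS$ therefore gives
$$\|T-S\|_{\rm HS}\le\|\Gamma^{1/2}-R\|_{\rm HS}\le2\sqrt\delta.$$

The blocks $S_i$ have orthogonal ranges because $S^*S$ is block diagonal. Let $P_i$ project onto the range of $S_i$. Then $\|(I-P_i)f_i\|_2=\|(I-P_i)T_i\|_{\rm HS}\le\|T_i-S_i\|_{\rm HS}$. Square and sum. □

*Proof of Proposition 2(a).* By orthogonality of the Hoeffding decomposition, the error equals
$$\mathcal E=\sum_{|S|\ge2}\|F_S\|_2^2+\sum_i\|(I-P_i)f_i\|_2^2.\tag{7}$$
The first sum is at most $\frac12\sum_i\|q_i\|_2^2\le\frac12\sum_i\|q_i\|_2$. Since $n\ge2$ and $h\le1$,
$$\sum_i\sqrt{2K\mathcal L_i}\le4n\sqrt{\mathcal L}/h\le2\sqrt2\,\eta.$$
Lemmas 2, 4 and 5 now give
$$\mathcal E\le\big(\tfrac12+8\sqrt2\big)8\sqrt6\,\eta+4(1+\sqrt2)\,2\sqrt2\,\eta\le260\,\eta.\qquad\square$$

*Proof of Proposition 2(b).* A constant map has error at most 1, so assume $\mathcal L\le1$. Lemma 3 and (3) give isometries $J_i:\mathbb R^d\to\mathcal H_i$ and orbits $\gamma_i$ with $\|J_iu_i-\gamma_i\|_2^2\le18\mathcal L_i/h^2$. Put $g_i=\gamma_i-\mathbb E\gamma_i$. Centering is a contraction, so
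$$\sum_i\|J_if_i-g_i\|_2^2\le18n\mathcal L/h^2\le18\eta.$$

Let $P_0=I-\sum_iP_i$. Define an isometry and a comparison map by
$$Jy=(P_0y,J_1P_1y,\dots,J_nP_ny),\qquad G(z)=Jm+\big(0,g_1(z_1),\dots,g_n(z_n)\big).$$
The components of $Jf_i$ outside $\mathcal H_i$ have total norm $\|(I-P_i)f_i\|_2$. Inside $\mathcal H_i$,
$$\|J_iP_if_i-g_i\|_2^2\le2\|(I-P_i)f_i\|_2^2+2\|J_if_i-g_i\|_2^2.$$
Together with (7), this gives $\|JF-G\|_2^2\le3\mathcal E+36\eta\le816\eta$.

It remains to use finitely many planes. By the spectral theorem, we may round the frequencies of each generator using odd, finite-valued functions that converge pointwise to the identity. Oddness preserves the real structure, and the rounded orbits converge to $\gamma_i$ in $L^2[0,1]$ by dominated convergence.

As in Appendix A.2(iv), each rounded orbit is a constant plus finitely many circles in orthogonal planes. The resulting rotational map and $J(\mathbb R^d)$ lie in a common finite-dimensional space, which we identify with $\mathbb R^D$. □

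### A.4 Proof of Proposition 3

We drop the index $i$ from $M,u,P,\nu$ and write $x=z_i$. All implied constants are absolute. The angle bound gives $\nu\le1$. A constant readout has error at most 1, so we may assume $\eta\le c_0\nu^2$ for a sufficiently small absolute constant $c_0$.

Take $J$ and $\gamma(x)=V(x)v$ from Lemma 3. Since $\sqrt{\mathcal L_i}/h\le\eta$, we have $\|Ju-\gamma\|_2=O(\eta)$. Let $\sigma$ be the spectral measure of $v$, so that
$$\|\gamma(x+s)-\gamma(x)\|^2=\int|e^{\mathrm i\xi s}-1|^2\,d\sigma(\xi).\tag{8}$$

*(i) The orbit moves.* Apply $I-\mathbb E_w$ to the identity $(M-I)F=\Delta_iF-r_i$. The Hoeffding decomposition and Lemmas 1 and 2 give
$$\|(M-I)(F-u)\|_2\le\Big(K\sum_{j\ne i}\|\Delta_j\Delta_iF\|_2^2\Big)^{1/2}+\sqrt{\mathcal L_i}\le8h\eta.$$
Hence $\|(M-I)u\|_2\ge h(\nu-8\eta)$.

Put $k=\lfloor1/(4h)\rfloor$, $\ell=kh\in[1/8,1/4]$, $s=kt$ and $U=M(t)^k$. Checking each eigenvalue of $M(t)$ shows that
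$$\|U-I\|\le\ell,\qquad\|(U-I)y\|\ge\frac{2k}\pi\|(M(t)-I)y\|.$$
By telescoping, $e(x)=u(x+s)-Uu(x)$ has $L^2$ norm at most $k\sqrt{\mathcal L_i}=O(\eta)$ on $\{0\le x\le1-s\}$. We use the identities
$$(U-I)u(x)=u(x+s)-u(x)-e(x)\qquad(x\le\tfrac12),$$
$$(U^\top-I)u(x)=u(x-s)-u(x)+U^\top e(x-s)\qquad(x>\tfrac12).$$
Define
$$p(\xi)=\mathbb E_s|e^{\mathrm i\xi s}-1|^2=2\Big(1-\frac{\sin\xi\ell}{\xi\ell}\Big),\qquad X^2=\int p\,d\sigma.$$
Apply $J$ to the two identities and replace $Ju$ by $\gamma$ on their right sides. For small $c_0$, (8) gives
$$X\ge\|(U-I)u\|_2-O(\eta)\ge\frac\nu{4\pi}-O(\eta)\ge\frac\nu{16}.$$

*(ii) A fixed share of the motion has low frequency.* For $x\le1/2$,
$$u(x+2s)-2u(x+s)+u(x)=(U-I)\big(u(x+s)-u(x)\big)+e(x+s)-e(x).$$
The corresponding second difference of $\gamma$ has squared norm $\int|e^{\mathrm i\xi s}-1|^4d\sigma$. Taking $L^2$ norms and using Jensen's inequality,
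$$\Big(\int p^2\,d\sigma\Big)^{1/2}\le\ell X+O(\eta)\le\tfrac54\ell X.$$
For $|\xi|\ge\pi$ we have $p(\xi)\ge p(\pi)\ge3\ell^2$. These frequencies thus contribute at most $\frac{25}{48}X^2$ to $\int p\,d\sigma$, and the others contribute at least $X^2/3$. Since $p(\xi)\le\xi^2\ell^2/3$,
$$\int_{|\xi|\le\pi}\xi^2\,d\sigma\ge X^2/\ell^2\ge\nu^2/16.$$
Using $|e^{\mathrm ia}-1|\ge2|a|/\pi$ for $|a|\le\pi$ in (8), we conclude that
$$\|\gamma(x)-\gamma(x')\|\ge\frac\nu{2\pi}|x-x'|\qquad(x,x'\in[0,1]).\tag{9}$$

*(iii) Readout.* Put $y=PF(z)+(I-P)m$. Then
$$y-u(z_i)=P\Big(F-m-\sum_jP_jf_j\Big)-(I-P)f_i.$$
By (7), $\|Jy-\gamma(z_i)\|_2^2=O(\eta)$. Let $\zeta_i$ be the smallest $x\in[0,1]$ minimizing $\|Jy-\gamma(x)\|$. It is a measurable function of $PF(z)$. By (9),
$$|\zeta_i-z_i|\le\frac{4\pi}\nu\|Jy-\gamma(z_i)\|.$$
Squaring and averaging completes the proof. □

### A.5 Proof of Proposition 4

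*(i) Construction.* Let $p=\lfloor n/2\rfloor$, and let $a_0,\dots,a_p$ be an orthonormal basis of $\mathbb R^{p+1}$. For $1\le k\le p$, put
$$X_k=a_ka_0^\top-a_0a_k^\top,\qquad y_k=z_{2k-1}+z_{2k}.$$
Define
$$F(z)=\exp\Big(\alpha\sum_ky_kX_k\Big)a_0,\qquad M_{2k-1}(t)=M_{2k}(t)=e^{\alpha tX_k}.$$
If $n$ is odd, let $M_n=I$. We fix $n,h$ and let $\alpha\to0$. Implied constants below may depend on $n$ and $h$.

*(ii) The loss.* Taylor expansion gives
$$F(z)=a_0+\alpha\sum_ky_ka_k-\frac{\alpha^2}2\sum_ky_k^2\,a_0+O(\alpha^3).$$
For $i\in\{2k-1,2k\}$, both $\Delta_iF$ and $(M_i(t_i)-I)F$ equal
$$\alpha t_ia_k-\alpha^2\big(t_iy_k+t_i^2/2\big)a_0+O(\alpha^3).$$
So $r_i=O(\alpha^3)$. From $r_{ij}=\Delta_i\Delta_jF+r_i+r_j$, we get $r_{ij}=-\alpha^2t_it_ja_0+O(\alpha^3)$ for the $p$ pairs $\{2k-1,2k\}$. All other pairs have $r_{ij}=O(\alpha^3)$. Consequently,
$$\mathcal L=p\binom n2^{-1}\frac{\alpha^4h^4}9\,(1+o(1)).$$
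Since $p\binom n2^{-1}\le2/n$, it follows that $\eta\le\frac{\sqrt2}3n\alpha^2(1+o(1))$.

*(iii) The error.* Let $\phi\in L_0^2$ have unit norm, and put $\kappa=\int_0^1x\phi(x)\,dx$. For $i\in\{2k-1,2k\}$,
$$\mathbb E[\phi(z_i)F]=\alpha\kappa a_k+O(\alpha^2).$$
For a separated $G$, the vector $\mathbb E[\phi(z_i)G]$ lies in $V_i$. For orthogonal subspaces $V,V'$ and any vector $a$,
$$\operatorname{dist}(a,V)^2+\operatorname{dist}(a,V')^2\ge\|a\|^2.$$
Bessel's inequality for the orthonormal functions $\phi(z_i)$ now gives, uniformly in $G$,
$$\|F-G\|_2^2\ge p\kappa^2\alpha^2-O(\alpha^3).$$
Take $\phi(x)=\sqrt{12}(x-\frac12)$, so that $\kappa^2=1/12$. As $p\ge n/3$, the ratio of the error to $\eta$ is at least $1/(12\sqrt2)-o(1)$. This exceeds $1/20$ for small $\alpha$.

*(iv) Examples without collapse.* Let $F^\circ(z)=n^{-1/2}(\cos z_i,\sin z_i)_{i=1}^n$, with heads rotating plane $i$ through $t$. This is an exact solution. Use the encoder $(F\oplus F^\circ)/\sqrt2$ and the direct sums of the heads.

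The loss is halved. For $\alpha\le1$, all rotation angles are at most $h$, and each $\nu_i$ is bounded below independently of $\alpha$.

Choose $\phi$ orthogonal to $1,\cos x,\sin x$ with $\kappa\ne0$. This is possible because $x$ is not in their span. Then $F^\circ$ contributes nothing to $\mathbb E[\phi(z_i)\,\cdot\,]$, and step (iii) gives an error of at least $\frac12p\kappa^2\alpha^2-O(\alpha^3)$. For small $\alpha$, this is at least an absolute positive multiple of $\eta$. □
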